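# Hessian-Independent Algorithms for Quadratic Bandits on Convex Domains: A Smooth Counterexample and Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Wang, Huang, Lei and Lee proved that a convex quadratic on the Euclidean ball can be minimized from noisy function values at the optimal Hessian-dependent rate, up to an absolute constant, without knowledge of the Hessian. We determine how far this extends to other convex domains in $\mathbb R^d$.

First, we construct a $C^\infty$ convex body, within a factor $1+\eta$ of the ball, on which every algorithm asymptotically loses a factor $\Omega(\eta d^2)$ at some fixed Hessian of rank two. The example is optimal for every rank $r\ge2$ and every $\eta\le1$: the worst loss is $\Theta(1+\eta(d-r)^2)$. Rank one costs only a constant. Second, we show that the loss is an absolute constant on every strictly convex body and on every semialgebraic convex body. All upper bounds require only bounded noise variance.

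## 1 Introduction

The difficulty of minimizing a function from noisy evaluations depends on its curvature. For quadratics with a known positive semidefinite (PSD) Hessian $A$ on the unit ball, Yu et al. [1] showed that the optimal simple regret after $T$ samples is asymptotic to $(\operatorname{Tr}A^{-1/2})^2/(2T)$. They also gave one algorithm that attains this rate, up to an absolute constant, for every fixed $A$, singular or not. Thus on the ball, knowledge of the Hessian is asymptotically worth only a constant factor.

Feasible sets are often boxes, simplices or sets of matrices, and the guarantee makes sense on any convex body. This raises two questions.

- Does every convex body admit a Hessian-independent algorithm that is optimal up to an absolute constant?
- If not, how large can the loss be, and which properties of the domain prevent it?

The answer to the first question is no, even for smooth bodies close to the ball. The worst loss is $\Theta(d^2)$. The guarantee of [1] survives all perturbations of the ball of relative size $\eta$ if and only if $\eta=O(d^{-2})$. On the positive side, it holds on all strictly convex bodies and all semialgebraic ones, including polytopes and spectrahedra.

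The difficulty in the lower bound is that the Hessian is fixed before $T\to\infty$. The usual constructions, in which the hard Hessian changes with $T$, therefore do not apply. We place infinitely many flat discs on the boundary, so that the kernel of a single Hessian is almost parallel to one of them at infinitely many scales. At each such scale, returning a good feasible point requires solving a new linear bandit problem.

**Related works on Hessian-dependent rates and constraints.** Shamir [3] obtained the minimax rate $d^2/T$ for strongly convex quadratics. Hong, Lee and Yu [2] extended the universal optimality of [1] to strongly convex functions with Lipschitz Hessians, where the minimizer is unique. The recent lower bounds in [4, 5] concern worst cases over function classes at a given horizon. We know of no earlier result on universal optimality for singular Hessians beyond the ball.

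Several ingredients are borrowed. The single-scale estimate is an Assouad-type version of the linear bandit lower bound on a ball [6]. Passing to a fixed instance through a multiscale prior and Fatou's lemma follows Antos and Lugosi [7]. Smooth functions with a Cantor set of critical values are classical, and the contrast between smooth and semialgebraic problems is familiar in optimization [8, 9]. Our benchmark is a form of Elfving's theorem [10]. Our algorithms adapt the pilot estimate and two-step descent of [1], and round the pilot in the manner of Hodges' estimator.

## 2 Problem Formulation and Main Results

Let $K\subset\mathbb R^d$ be a convex body, meaning a compact convex set with nonempty interior, and let $\mathcal B$ be the unit ball. For a nonzero PSD matrix $A$, let $\mathcal F_K(A)$ consist of the functions
$$f(x)=\tfrac12(x-x_0)^\top A(x-x_0),\qquad x_0\in K.$$
An algorithm $\mathcal A$ knows $K$ and $T$. It adaptively queries $x_1,\dots,x_{T-1}\in K$, observes $f(x_t)+w_t$, and returns $x_T\in K$. Lower bounds and minimax quantities refer to independent standard Gaussian noise. Upper bounds assume only that, given the past and $x_t$, the noise $w_t$ has mean zero and variance at most one.

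Define
$$\mathfrak R_K(T;A)=\inf_{\mathcal A}\sup_{f\in\mathcal F_K(A)}\mathbb E f(x_T),\qquad 
\mathfrak r(\mathcal A;A)=\limsup_{T\to\infty}\,T\sup_{f\in\mathcal F_K(A)}\mathbb E f(x_T).$$
The first quantity is the optimal regret when $A$ is known. Throughout, $c$ and $C$ are positive absolute constants, $\|\cdot\|$ is the Euclidean or operator norm, and inverses are pseudoinverses.

We first identify the benchmark. For a $d\times d$ matrix $L$, put
$$\|L\|_K=\min\Big\{\sum_i\|a_i\|:\ L=\sum_i a_ih_i^\top,\ h_i\in\tfrac12(K-K)\Big\},\qquad 
S_K(A)=\min_{LA=A^{1/2}}\|L\|_K .$$
The first expression is a norm, and by Carathéodory's theorem $d^2+1$ terms suffice in it. For $K=\mathcal B$ it is the nuclear norm, so $S_{\mathcal B}(A)=\operatorname{Tr}A^{-1/2}$. Enlarging $K$ can only decrease $S_K$. The following routine extension of [1, Theorem 2.1] is proved in Appendix A.

**Proposition 2.1.** For every $K$ and $A$,
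$$\tfrac18S_K(A)^2\le\liminf_{T\to\infty}T\,\mathfrak R_K(T;A)\le\limsup_{T\to\infty}T\,\mathfrak R_K(T;A)\le\tfrac12S_K(A)^2 .$$

Our main result is the counterexample, proved in Section 3.

**Theorem 2.2.** Let $2\le r<d$ and $0<\eta\le1$. There is a convex body $K$ with $C^\infty$ boundary and $\mathcal B\subseteq K\subseteq(1+\eta)\mathcal B$ with the following property. For every algorithm $\mathcal A$ there is a PSD matrix $A$ of rank $r$ such that
$$\limsup_{T\to\infty}T\,\mathfrak R_K(T;A)\le\tfrac92,\qquad\text{but}\qquad \mathfrak r(\mathcal A;A)\ge c\,\eta\,(d-r)^2 .$$

For the matching upper bound, let $\rho(K)\in[0,1]$ be the least $\rho$ such that $p-q\in\rho(K-K)$ for every segment $[p,q]\subseteq\partial K$. It vanishes exactly when $K$ is strictly convex.

**Theorem 2.3.** For every convex body $K$ there is an algorithm $\mathcal A$ such that, for every $r$ and every $A$ of rank $r$,
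$$\mathfrak r(\mathcal A;A)\le C\big(1+\rho(K)^2(d-r)^2\big)S_K(A)^2 .$$
When $r=1$, the same algorithm satisfies $\mathfrak r(\mathcal A;A)\le CS_K(A)^2$.

We prove this in Section 4. To combine the two theorems, define the price of an unknown Hessian as
$$\Pi(K)=\inf_{\mathcal A}\sup_{A\ne0}\limsup_{T\to\infty}\frac{\sup_{f\in\mathcal F_K(A)}\mathbb Ef(x_T)}{\mathfrak R_K(T;A)}\ \ge 1 .$$
Define $\Pi_r(K)$ in the same way, with $A$ restricted to rank $r$. In this notation, [1, Theorem 2.4] states that $\Pi(\mathcal B)=O(1)$.

**Corollary 2.4.** For $0\le\eta\le1$, the suprema over convex bodies $\mathcal B\subseteq K\subseteq(1+\eta)\mathcal B$ satisfy
$$\sup_K\Pi(K)=\Theta(1+\eta d^2),\qquad 
\sup_K\Pi_r(K)=\begin{cases}\Theta(1),&r=1,\\ \Theta\big(1+\eta(d-r)^2\big),&2\le r\le d.\end{cases}$$
The suprema over all convex bodies obey the same formulas with $\eta=1$.

*Proof.* A boundary segment lies in a supporting hyperplane, whose distance from the origin is at least one. Its length is therefore at most $2\sqrt{2\eta+\eta^2}$. Since $K-K\supseteq2\mathcal B$, we get $\rho(K)^2\le3\eta$. For arbitrary bodies use $\rho(K)\le1$. Now apply the three preceding results. ∎

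Finally, long boundary segments do not by themselves cause a loss. A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. Section 5 proves the following.

**Theorem 2.5.** For every semialgebraic convex body $K$ there is an algorithm $\mathcal A$ with $\mathfrak r(\mathcal A;A)\le CS_K(A)^2$ for all $A$. Hence $\Pi(K)=O(1)$, with a constant independent of the dimension and of the polynomials defining $K$.

**Remark 2.6.** As in [1], these statements concern a limit superior at fixed $A$. The bad horizons in our example form a sparse infinite sequence. Also, the entire loss comes from the requirement $x_T\in K$. Without it the price is constant on every body (see the end of Section 4.2). With a known Hessian this requirement costs nothing [1, Remark 2.3].

## 3 Proof of Theorem 2.2

We begin with a weaker bound in which the Hessian may depend on $T$. We then build a domain on which this bound applies to one Hessian infinitely often.

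Put $m=d-r$ and $b=\sqrt\eta/2$. Write $x=(u,s,v,z)\in\mathbb R\times\mathbb R\times\mathbb R^m\times\mathbb R^{r-2}$. For $\theta\in\mathbb R^m$, define $A_\theta$ by
$$x^\top A_\theta x=(u+\langle\theta,v\rangle)^2+s^2+d^2\|z\|^2 .$$
This matrix has rank $r$ and $\operatorname{Tr}A_\theta^{-1/2}\le3$. By Proposition 2.1, it satisfies the first inequality of Theorem 2.2 on any body containing $\mathcal B$.

### 3.1 A Weakened Lower Bound

Let $K\subseteq2\mathcal B$ and $\|\vartheta\|\le1/4$. We say that $K$ has a *disc of slope $\vartheta$* if there are $\bar u\ge1/2$ and $\bar s$, with $\bar u^2+\bar s^2\le2$, such that
$$(\bar u-\langle\vartheta,v\rangle,\ \bar s,\ v,\ 0)\in K\qquad\text{whenever }\|v\|\le b, \tag{1}$$
$$\bar u\,(u+\langle\vartheta,v\rangle-\bar u)+\bar s\,(s-\bar s)\le-b^2\,\mathbf 1\{\|v\|>2b\}\qquad\text{for all }x\in K. \tag{2}$$

**Proposition 3.1.** Suppose $K$ has a disc of slope $\vartheta$. Let $\delta>0$ be small enough in terms of $b$ and $m$, fix $\tau\in\mathbb R^m$ with $\|\tau\|\le\delta/12$, and set $T=\lfloor10^{-6}m/\delta^2\rfloor$. Draw $\omega$ uniformly from $\{\pm1\}^m$, and let $f$ have Hessian $A_{\vartheta+\delta\omega+\tau}$ and minimizer
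$$x_0=(\bar u-\langle\vartheta,v_0\rangle,\ \bar s,\ v_0,\ 0),\qquad v_0=b\omega/\sqrt m .$$
Then every algorithm satisfies
$$\mathbb P\big[f(x_T)\ge b^2\delta^2m/256\big]\ge1/10 .$$

*Proof.* By (1), $x_0\in K$. We have $2f(x)=P(x)^2+(s-\bar s)^2+d^2\|z\|^2$, where
$$P(x)=u+\langle\vartheta,v\rangle-\bar u+\langle\delta\omega+\tau,\,v-v_0\rangle .$$
Cauchy–Schwarz and (2) give, for $x\in K$,
$$2\sqrt{f(x)}\ \ge\ -\bar uP(x)-\bar s(s-\bar s)\ \ge\ b^2\mathbf 1\{\|v\|>2b\}+\bar u\,\langle\delta\omega+\tau,\,v_0-v\rangle. \tag{3}$$

Let $\hat v$ be the $v$-component of $x_T$, and put
$$Z=\frac{\langle\omega,\hat v\rangle}{b\sqrt m}\,\mathbf 1\{\|\hat v\|\le2b\}\in[-2,2].$$
Suppose $Z<1/2$. If $\|\hat v\|\le2b$, the right side of (3) at $x_T$ is at least
$$\tfrac12\big(\tfrac12b\delta\sqrt m-3b\|\tau\|\big)\ge b\delta\sqrt m/8 .$$
If $\|\hat v\|>2b$, it is at least $b^2-C\delta\sqrt m$, which exceeds the same quantity for small $\delta$. It therefore suffices to show $\mathbb P[Z<1/2]\ge1/10$.

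Since $\langle\omega,v_0\rangle=b\sqrt m$ is constant, $P(x)$ depends on $\omega$ only through the additive term $\langle\omega,k(x)\rangle$, where
$$k(x)=\delta v-b\tau/\sqrt m,\qquad \|k(x)\|\le3\delta .$$
Moreover $|P|\le5$ on $K$, because $\|x-x_0\|\le4$ and $\|\vartheta+\delta\omega+\tau\|\le1/2$. Hence flipping the $i$th sign of $\omega$ changes $f(x)$ by at most $10|k_i(x)|$.

Let $\mathbb P_\omega$ be the law of the transcript, including the algorithm's randomness, and let $\omega^{(i)}$ be the flipped vector. The chain rule gives
$$\sum_{i=1}^m\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^{(i)}})\le50\,\mathbb E_\omega\sum_t\|k(x_t)\|^2\le450\,\delta^2T .$$
Let $\mu$ be the posterior mean of $\omega$. Then $\mathbb E|\mu_i|$ is the total variation distance between the transcript laws given $\omega_i=1$ and given $\omega_i=-1$. By convexity, Pinsker's inequality and Cauchy–Schwarz,
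$$\mathbb E\|\mu\|^2\le\sum_i\mathbb E|\mu_i|\le15\,\delta\sqrt{mT}\le m/64 .$$
Thus $\mathbb EZ\le2\,\mathbb E\|\mu\|/\sqrt m\le1/4$. With $p=\mathbb P[Z<1/2]$, we also have $\mathbb EZ\ge\frac12(1-p)-2p$. So $p\ge1/10$. ∎

**Remark 3.2.** The semialgebraic body $\{u^2+s^2+\|z\|^2+(\|v\|^2-b^2)_+\le1\}$ has a disc of slope $0$. Proposition 3.1 therefore shows that Theorem 2.5 cannot be made uniform in $A$.

### 3.2 Construction of the Domain

We need a disc for every node of an infinite tree. Their slopes will be critical values of a smooth curve $\phi:\mathbb R\to\mathbb R^m$.

Consider finite words $\sigma$ over the alphabet $\{\pm1\}^m$, and start from $I_\emptyset=(-\frac12,\frac12)$. Inside each $I_\sigma$, choose $2^m+1$ disjoint closed intervals of positive length. One is reserved, and its midpoint is called $s_\sigma$. The others are labelled $J_{\sigma\omega}$, one for each letter $\omega$. Let $I_{\sigma\omega}$ be the open middle third of $J_{\sigma\omega}$.

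For $n\ge1$, choose a $C^\infty$ map $\phi_n:\mathbb R\to\mathbb R^m$ that equals $\omega$ on $I_{\sigma\omega}$ for every word $\sigma\omega$ of length $n$, and vanishes outside the union of the corresponding intervals $J_{\sigma\omega}$. Put $\gamma=\eta/400$, and choose $\delta_n>0$ so that
$$\delta_n\max_{0\le j\le n+2}\sup_s\|\phi_n^{(j)}(s)\|\le2^{-n}\gamma,\qquad \delta_{n+1}\le\frac{\delta_n}{24\sqrt m}. \tag{4}$$
Then $\phi=\sum_n\delta_n\phi_n$ is $C^\infty$, and $\phi,\phi',\phi'',\phi'''$ have norm at most $\gamma$. For $\sigma=(\omega^1,\dots,\omega^n)$, the curve $\phi$ is constant near $s_\sigma$, with value
$$\vartheta_\sigma=\sum_{j\le n}\delta_j\omega^j .$$

Next, choose a smooth convex function $\chi$ that vanishes on $(-\infty,b^2]$ and has derivative one on $[2b^2,\infty)$. It satisfies $(t-2b^2)_+\le\chi(t)\le t$ for $t\ge0$. Define
$$g(x)=(u+\langle\phi(s),v\rangle)^2+s^2+\|z\|^2+25\|\phi'(s)\|^2\|v\|^2,$$
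$$K=\{x\in2\mathcal B:\ g(x)+\chi(\|v\|^2)\le1+\eta\}.$$
The last term of $g$ restores convexity where the slope changes, and it vanishes at the discs.

**Proposition 3.3.** $K$ is a convex body with $C^\infty$ boundary, and $\mathcal B\subseteq K\subseteq(1+\eta)\mathcal B$. It has a disc of slope $\vartheta_\sigma$ for every word $\sigma$.

*Proof.* We first show that $g$ is convex on $2\mathcal B$. Differentiate twice in a direction $(\dot u,\dot s,\dot v,\dot z)$, and put $q=\|\phi'(s)\|\,\|\dot v\|$.

The function $h=u+\langle\phi(s),v\rangle$ satisfies $|h|\le3$ and $|h''|\le2\gamma\dot s^2+2|\dot s|q$. Hence
$$(h^2)''\ge-12\gamma\dot s^2-12|\dot s|q .$$
The function $\psi=\|\phi'\|^2$ satisfies $|\psi'|\le2\gamma\|\phi'\|$ and $|\psi''|\le4\gamma^2$. Hence
$$(\psi(s)\|v\|^2)''\ge-16\gamma^2\dot s^2-16\gamma|\dot s|q+2q^2 .$$
Since $\gamma\le1/400$, these bounds give
$$g''\ge(2-12\gamma-400\gamma^2)\dot s^2-(12+400\gamma)|\dot s|q+50q^2\ge\dot s^2-13|\dot s|q+50q^2\ge0 .$$
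The function $\chi(\|v\|^2)$ is also convex, so $K$ is convex.

On $2\mathcal B$, the function $g+\chi(\|v\|^2)$ differs from $\|x\|^2$ by at most $11\gamma+2b^2\le\eta$. Therefore $\mathcal B\subseteq K\subseteq\sqrt{1+2\eta}\,\mathcal B$, and $K$ lies in the interior of $2\mathcal B$. The defining function is smooth and convex, and $1+\eta$ exceeds its minimum. Its gradient thus does not vanish on $\partial K$, and the boundary is smooth.

Finally, fix $\sigma$, and take $\bar s=s_\sigma$ and $\bar u=(1+\eta-\bar s^2)^{1/2}$. Since $\phi'(\bar s)=0$, substitution gives (1). At $(\bar u,\bar s,0,0)$, the function $g$ has value $1+\eta$ and gradient $2(\bar u,\bar s,\bar u\vartheta_\sigma,0)$. By convexity of $g$, every $x\in K$ satisfies
$$\bar u\,(u+\langle\vartheta_\sigma,v\rangle-\bar u)+\bar s\,(s-\bar s)\le-\tfrac12\chi(\|v\|^2).$$
This implies (2). ∎

### 3.3 The Lower Bound for a Fixed Hessian

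Fix an algorithm. Draw $\boldsymbol\omega=(\omega^1,\omega^2,\dots)$ with independent uniform letters, and set
$$\theta=\sum_{j\ge1}\delta_j\omega^j,\qquad T_n=\lfloor10^{-6}m/\delta_n^2\rfloor .$$
For each $n$, write $\theta=\vartheta_\sigma+\delta_n\omega^n+\tau$ with $\sigma=(\omega^1,\dots,\omega^{n-1})$. By (4), $\|\tau\|\le\delta_n/12$.

Let $f_n\in\mathcal F_K(A_\theta)$ be the function of Proposition 3.1 for the disc of slope $\vartheta_\sigma$. Its minimizer depends on $n$, but its Hessian does not. Let $p_n(\boldsymbol\omega)$ be the probability that the algorithm, run on $f_n$ with horizon $T_n$, has regret at least $b^2\delta_n^2m/256$.

Condition on all letters except $\omega^n$. Proposition 3.1 then gives $\mathbb Ep_n\ge1/10$ for all large $n$. Since $p_n\le1$, Fatou's lemma applied to $1-p_n$ yields $\mathbb E\limsup_np_n\ge1/10$. Fix a sequence $\boldsymbol\omega$ with $\limsup_np_n(\boldsymbol\omega)\ge1/10$. For the corresponding Hessian,
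$$\mathfrak r(\mathcal A;A_\theta)\ge\limsup_{n\to\infty}\ p_n(\boldsymbol\omega)\,T_n\,\frac{b^2\delta_n^2m}{256}\ge c\,\eta\,m^2 .$$
This proves Theorem 2.2. ∎

## 4 Proof of Theorem 2.3

The algorithm first turns $f$ into an affine residual that can be measured at the optimal cost. It then learns this residual on a set containing a minimizer. The first stage is reused in Section 5.

Fix $K$ and $A$, and write $S=S_K(A)$ and $\varepsilon=T^{-1/3}$. In Sections 4 and 5, the bounds implicit in $O(\cdot)$ and $o(\cdot)$ are deterministic and uniform in $x_0$, but may depend on $K$ and $A$. If a step is undefined, the algorithm returns any point of $K$. Each algorithm uses at most $3T/4+O(1)$ queries.

### 4.1 Initial Hessian Estimate and Residual Probes

**The pilot.** Fix finitely many points of $K$ whose values determine a quadratic polynomial by interpolation. Spend $\lfloor T/4\rfloor$ queries on them, estimating each value by the median of seven block averages. Let $\tilde f$ be the interpolant and $\tilde A$ its Hessian. Put
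$$e=\max\Big\{\|\tilde A-A\|,\ \max_{x\in K}\|\nabla\tilde f(x)-\nabla f(x)\|\Big\}.$$
A median is inaccurate only if four of its blocks are. Applying Chebyshev's inequality conditionally to those blocks gives
$$\mathbb P[e>\lambda/\sqrt T]\le C_K\lambda^{-8}\qquad(\lambda>0), \tag{5}$$
where $C_K$ depends only on $K$. Thus $\mathbb Ee^2=O(1/T)$, and the event $e>\varepsilon$ contributes $O(T^{-4/3})$ to the regret. From now on, all statements and expectations are restricted to the event $e\le\varepsilon$.

**Rounding the Hessian.** Fix a finite partition of the PSD cone into embedded $C^1$ manifolds, called strata, with two properties:

- the rank is constant on each stratum;
- a stratum that meets the closure of another has smaller dimension than that other stratum.

In this section we use the partition by rank.

Among the strata within distance $\varepsilon$ of $\tilde A$, select one of least dimension. Let $\hat A$ be a nearest point to $\tilde A$ in its closure. For large $T$, every candidate stratum has $A$ in its closure, so the selected stratum is the one containing $A$. Embedded manifolds are locally closed, and therefore
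$$\hat A\text{ lies in the stratum of }A,\qquad\|\hat A-A\|\le2e. \tag{6}$$
In particular, $\hat A$ has rank $r$ and $\|\hat A^{-1}\|=O(1)$.

**The residual.** Let $L$ attain $S_K(\hat A)$, and define
$$\ell(x)=L\nabla f(x)=LA(x-x_0).$$
If $L_*$ attains $S_K(A)$, then $L_*+(\hat A^{1/2}-L_*\hat A)\hat A^{-1}=L_*+o(1)$ is feasible for $S_K(\hat A)$. This bounds $\|L\|_K$. It also follows that
$$LA=\hat A^{1/2}+L(A-\hat A)=A^{1/2}+o(1).$$
Both $LA$ and $A^{1/2}$ vanish on $\ker A$, so
$$\|L\|_K\le S+o(1),\qquad f(x)\le\big(\tfrac12+o(1)\big)\|\ell(x)\|^2\quad(x\in\mathbb R^d). \tag{7}$$

**Proposition 4.1.** For any $z\in K$ and $n>0$, one can use at most $n+O(1)$ queries in $K$ to obtain a conditionally unbiased estimate $\hat\ell(z)$ of $\ell(z)$, with mean squared error at most $34\|L\|_K^2/n$.

*Proof.* Take an optimal decomposition $L=\sum_ia_ih_i^\top$ with $h_i=(p_i-q_i)/2$ and $p_i,q_i\in K$. Since $f$ is quadratic,
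$$\langle\nabla f(z),h_i\rangle=2f\big(\tfrac{z+p_i}2\big)-2f\big(\tfrac{z+q_i}2\big)-\tfrac12f(p_i)+\tfrac12f(q_i).$$
Four queries estimate this quantity with variance at most $17/2$. Average $\lceil n\|a_i\|/(4\|L\|_K)\rceil$ repetitions, multiply by $a_i$, and sum over $i$. The errors are uncorrelated, which gives the bound. ∎

We call this a *probe at $z$ with budget $n$*. By (7), a probe with budget $T/4$ has mean squared error at most $CS^2/T$.

### 4.2 Regression on a Near-Optimal Set

Put $m=d-r$. The convex set
$$F=\{x\in K:\|\nabla\tilde f(x)\|\le\varepsilon\}$$
contains $x_0$, and $\|A(x-x_0)\|\le2\varepsilon$ on it. Choose a point $z$ and a set $G$ as follows.

- If some $z\in F$ satisfies $z+\sqrt\varepsilon\,\mathcal B\subseteq K$, let $G$ be this ball. For large $T$ it contains the minimizer $z-A^{-1}A(z-x_0)$.
- Otherwise, let $G=F$ and take any $z\in F$.

In both cases, $G$ contains a minimizer and
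$$G-G\subseteq(\rho(K)+o(1))(K-K).$$
In the first case this is immediate. In the second, every segment in $G$ lies within $\sqrt\varepsilon$ of $\partial K$. Any limit of such segments as $\varepsilon\to0$ lies in $\partial K$, so the claim follows by compactness.

Let $N$ be the orthogonal projection onto $\ker\hat A$. For $k\in G-G$,
$$\|(I-N)k\|\le\|\hat A^{-1}\|\,\|\hat Ak\|=o(1). \tag{8}$$
Put $W=N(G-G)$, and let $\rho'$ be the least number with $W\subseteq\rho'(K-K)$. Then $\rho'\le\rho(K)+o(1)$, and $W$ spans a space of dimension at most $m$.

The Kiefer–Wolfowitz theorem [11] provides at most $d^2+1$ points $k_j\in W$ and positive weights $\nu_j$ summing to one with the following property. The matrix $\Gamma=\sum_j\nu_jk_jk_j^\top$ has range $\operatorname{span}W$, and $k^\top\Gamma^{-1}k\le m$ for all $k\in W$.

Write $k_j=\rho'(p_j-q_j)$ with $p_j,q_j\in K$, and probe both points with budget $\nu_jT/8$. Since $LAk_j=\rho'(\ell(p_j)-\ell(q_j))$, we obtain estimates $\beta_j=LAk_j+\xi_j$. Given the pilot, their errors are uncorrelated and satisfy
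$$\mathbb E\|\xi_j\|^2\le C\rho'^2S^2/(\nu_jT).$$
Put $J=\sum_j\nu_j\beta_jk_j^\top\Gamma^{-1}$. For $k\in W$,
$$(J-LA)k=\Big(\sum_j\nu_j\xi_j(\Gamma^{-1/2}k_j)^\top\Big)\Gamma^{-1/2}k .$$
Bounding the first factor by its Frobenius norm gives, conditionally on the pilot,
$$\mathbb E\sup_{k\in W}\|(J-LA)k\|^2\le m\sum_j\nu_j^2\,\mathbb E\|\xi_j\|^2\,k_j^\top\Gamma^{-1}k_j\le\frac{C\rho'^2m^2S^2}{T}. \tag{9}$$

Finally, probe at $z$ with budget $T/4$, and call the error $\xi$. Return a point $x_T\in G$ that minimizes the norm of
$$M(x)=\hat\ell(z)+JN(x-z)+L\hat A(x-z).$$
The error of this model is
$$M(x)-\ell(x)=\xi+(J-LA)N(x-z)+L(\hat A-A)(I-N)(x-z).$$
By (6) and (8), the last term has norm $o(1)\,e$ on $G$. Since $\ell$ has a zero in $G$, we have $\|\ell(x_T)\|\le2\sup_G\|M-\ell\|$. Together with (5), (7) and (9), this proves
$$\mathfrak r(\mathcal A;A)\le C(1+\rho(K)^2m^2)S^2 .$$

If the output may leave $K$, we can always take $G=z+\sqrt\varepsilon\,\mathcal B$. Then $\rho'=o(1)$, which proves the claim in Remark 2.6.

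### 4.3 Hessians of Rank One

When $\hat A=\hat a\hat a^\top$ has rank one, the algorithm replaces Section 4.2 by the following procedure. Write $A=aa^\top$, with the sign chosen so that $\|\hat a-a\|=O(\varepsilon)$.

Let $p_\pm$ maximize $\pm\langle\hat a,x\rangle-\sqrt\varepsilon\|x\|^2$ over $K$. Let $q_\pm$ be the unique point of least norm among the maximizers of $\pm\langle a,x\rangle$ over $K$. Comparing the two points gives
$$0\le\pm\langle a,q_\pm-p_\pm\rangle\le\sqrt\varepsilon\,(\|q_\pm\|^2-\|p_\pm\|^2)+O(\varepsilon).$$
Every limit point of $p_\pm$ is thus a maximizer of norm at most $\|q_\pm\|$. Hence $\|p_\pm-q_\pm\|=o(1)$. The segment $[q_-,q_+]$ contains a minimizer of $f$, so some minimizer in $K$ lies within $o(1)$ of $Q=[p_-,p_+]$.

Probe $p_+$ and $p_-$ with budget $T/4$ each, and extend $\hat\ell$ to $Q$ by interpolation. Its largest error $\bar\xi$ on $Q$ satisfies $\mathbb E\bar\xi^2\le CS^2/T$.

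Let $D=\operatorname{diam}K$. By (5), we can choose $\Lambda$, depending only on $K$, so that $\mathbb E(2e-\Lambda/\sqrt T)_+^2\le1/(D^4T)$. Return the first component of a minimizer over $K\times Q$ of
$$\Phi(x,z)=\|\hat\ell(z)+L\hat A(x-z)\|+\frac{\Lambda\|L\|}{\sqrt T}\|x-z\| .$$
The vector inside the first norm differs from $\ell(x)$ by at most $\bar\xi+2e\|L\|\|x-z\|$. Taking $x$ to be the minimizer close to $Q$ gives $\min\Phi\le\bar\xi+o(1)(e+T^{-1/2})$. Since $\|L\|\le D\|L\|_K$, it follows that
$$\|\ell(x_T)\|\le2\bar\xi+D^2\|L\|_K\,(2e-\Lambda/\sqrt T)_++o(1)(e+T^{-1/2}).$$
Now (7) gives $\mathfrak r(\mathcal A;A)\le CS^2$, which completes the proof of Theorem 2.3. ∎

## 5 Proof of Theorem 2.5

A long step between two near-minimizers incurs an error proportional to $\hat A-A$. We show that on a semialgebraic body, a short feasible step can undo this error, provided that $\hat A$ has been rounded to a suitable stratum.

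### 5.1 Stratification and a Correction Lemma

We use two standard facts about semialgebraic sets [13, Section 4].

1. *Cell decomposition.* A semialgebraic set $\mathcal Z\subseteq\mathbb R^a\times\mathbb R^{a'}$ and its projection to $\mathbb R^a$ have finite partitions into semialgebraic embedded $C^1$ manifolds, called cells, such that each cell of $\mathcal Z$ projects submersively onto a cell of the projection.
2. *Stratification.* Any finite semialgebraic partition of a semialgebraic set has a finite refinement into embedded $C^1$ manifolds, in which a piece meeting the closure of another has smaller dimension than that other piece.

Apply the first fact to
$$\mathcal Z=\{(A,p,q):\ A\succeq0,\ p,q\in K,\ A(p-q)=0\},$$
whose projection is the PSD cone. Apply the second to the common refinement of the resulting partition of the cone and the partition by rank. We use these strata in Section 4.1. They depend only on $K$.

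**Proposition 5.1.** Let $A$ lie in a stratum $\mathcal S$. For every $\alpha>0$ there is $\kappa>0$ with the following property. Suppose $A'\in\mathcal S$ and $p,q,z\in K$ satisfy
$$t:=\|A'-A\|\le\kappa,\qquad\|A(p-z)\|\le\kappa,\qquad\|A(q-z)\|\le\kappa .$$
Then there is $z'\in K$ with
$$\|z'-z\|\le\sqrt t,\qquad\|A(z'-z)-(A'-A)(p-q)\|\le\alpha t .$$

*Proof.* Suppose not, and take counterexamples $(A_n,p_n,q_n,z_n)$ with $\kappa\to0$. Necessarily $t_n>0$. Passing to a subsequence, we may assume that $(p_n,q_n,z_n)\to(p,q,z)$ and $(A_n-A)/t_n\to H$. Then $Ap=Aq=Az$, and $H$ is tangent to $\mathcal S$ at $A$.

The cell of $\mathcal Z$ containing $(A,p,q)$ projects submersively onto a cell containing $\mathcal S$. So there is a $C^1$ curve $(A(s),p(s),q(s))$ in $\mathcal Z$, defined for small $s$ of both signs, that passes through $(A,p,q)$ at $s=0$ and has $\dot A(0)=H$. Differentiating $A(s)(p(s)-q(s))=0$ gives
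$$H(p-q)=A(\dot q(0)-\dot p(0)).$$
By convexity, $y(s)=\frac12(q(2s)+p(-2s))$ belongs to $K$, and
$$Ay(s)=Az+sH(p-q)+o(s).$$

With $D=\operatorname{diam}K$, set
$$s_n=D\sqrt{t_n}+\sqrt{\|z_n-z\|},\qquad z_n'=z_n+\frac{t_n}{s_n}\big(y(s_n)-z_n\big).$$
For large $n$, the point $z_n'$ lies in $K$ and $\|z_n'-z_n\|\le\sqrt{t_n}$. Since $\|z_n-z\|\le s_n^2$,
$$A(z_n'-z_n)=t_nH(p-q)+o(t_n)=(A_n-A)(p_n-q_n)+o(t_n).$$
This contradicts the choice of the counterexamples. ∎

### 5.2 Two-Step Descent and Regret Analysis

After the stage in Section 4.1, let
$$F=\{x\in K:\|\nabla\tilde f(x)\|\le\sqrt\varepsilon\}$$
and pick any $z_1\in F$. For $j=1,2$, a probe at $z_j$ with budget $T/4$ defines the model
$$M_j(x)=\hat\ell(z_j)+L\hat A(x-z_j).$$
The algorithm takes two steps.

1. Let $z_2$ minimize $\|M_1\|$ over $F$.
2. Let $x_T$ minimize $\|M_2\|$ over $K\cap(z_2+\sqrt{2\varepsilon}\,\mathcal B)$.

Let $\xi_j$ be the error of the probe at $z_j$, and put $E=\hat A-A$. Then
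$$M_j(x)=\ell(x)+LE(x-z_j)+\xi_j. \tag{10}$$
Any two points of $F$ have images under $A$ within $o(1)$ of each other. By (6), Proposition 5.1 therefore applies to any three points of $F$, with $A'=\hat A$ and $\alpha=o(1)$.

First apply it to $(p,q,z)=(z_1,x_0,x_0)$. We obtain $x'\in K$ with $\|x'-x_0\|\le\sqrt{2\varepsilon}$ and
$$A(x'-x_0)=E(z_1-x_0)+o(1)\,e .$$
The right side is $O(\varepsilon)$, so $x'\in F$ for large $T$. By (10), $M_1(x')=\xi_1+o(1)\,e$. The optimality of $z_2$ now gives
$$\|\ell(z_2)+LE(z_2-z_1)\|\le2\|\xi_1\|+o(1)\,e. \tag{11}$$

Next apply it to $(p,q,z)=(z_2,z_1,z_2)$. We obtain $x''\in K$ with $\|x''-z_2\|\le\sqrt{2\varepsilon}$ and
$$A(x''-z_2)=E(z_2-z_1)+o(1)\,e .$$
By (11), $\|\ell(x'')\|\le2\|\xi_1\|+o(1)\,e$.

The point $x''$ is feasible in the second step. On the feasible set of that step, (10) gives $\|M_2-\ell\|\le\|\xi_2\|+o(1)\,e$. Hence
$$\|\ell(x_T)\|\le2\|\xi_1\|+2\|\xi_2\|+o(1)\,e .$$
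Proposition 4.1, together with (5) and (7), yields $\mathfrak r(\mathcal A;A)\le CS_K(A)^2$. The bound on $\Pi(K)$ follows from Proposition 2.1. ∎

## Appendix A: Proof of Proposition 2.1

Write $S=S_K(A)$.

**Upper bound.** Take an optimal $L=\sum_ia_ih_i^\top$ with $h_i=(p_i-q_i)/2$ and $p_i,q_i\in K$. When $A$ is known, $\frac12(f(q_i)-f(p_i))$ equals $\langle h_i,Ax_0\rangle$ plus a known constant. Two queries estimate it with variance at most $1/2$.

Average $\lceil n\|a_i\|/(2S)\rceil$ repetitions, where $n=T-O(d^2)$. Multiplying by $a_i$ and summing gives an estimate of $LAx_0=A^{1/2}x_0$ with mean squared error at most $S^2/n$. Project this estimate onto the convex set $A^{1/2}K$, and return a preimage in $K$. Projection does not increase the error, so $\mathbb Ef(x_T)\le S^2/(2n)$.

**Lower bound.** We use the van Trees argument [12]. The dual norm of $\|\cdot\|_K$ is $Y\mapsto\max_{h\in(K-K)/2}\|Yh\|$. By duality, there is a matrix $X$ with
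$$\operatorname{Tr}(X^\top A^{1/2})=S,\qquad\|XA(p-q)\|\le2\quad(p,q\in K).$$

Give $x_0$ a smooth density $\pi$ with finite Fisher information and compact support in the interior of $K$. The gradient in $x_0$ of the joint log density of $x_0$ and the transcript is
$$\zeta=\nabla\log\pi(x_0)-\sum_{t<T}w_tA(x_t-x_0).$$
Its summands are uncorrelated, so $\mathbb E\|X\zeta\|^2\le4T+O(1)$. Integration by parts gives $\mathbb E[(x_T-x_0)\zeta^\top]=I$. Therefore
$$S^2=\Big(\mathbb E\big\langle A^{1/2}(x_T-x_0),\,X\zeta\big\rangle\Big)^2\le2\,\mathbb Ef(x_T)\,\big(4T+O(1)\big).$$
The $O(1)$ term does not depend on the algorithm. Hence $\liminf_{T\to\infty}T\,\mathfrak R_K(T;A)\ge S^2/8$. ∎
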